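# Necessary and Sufficient Conditions for Strong Convergence of a Parallel Inertial Splitting Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Abass and Adamu proved strong convergence of an anchored parallel Tseng method for monotone inclusions with Lipschitz single-valued parts and fixed points of Bregman strongly nonexpansive mappings. Their setting is a reflexive Banach space with a strongly convex, uniformly differentiable Bregman function. They use every operator at every step, with weights bounded away from zero, and force the inertial terms to be summable. We determine all sequences of anchoring parameters, weights and inertial factors (the latter in $[0,\theta]$, $\theta<1$) for which the method converges strongly to the Bregman projection of the anchor for every problem in this class. The criterion consists of three explicit conditions and admits vanishing weights and unbounded waiting times. For finite families in finite dimensions, the first two conditions are already necessary and sufficient. Whenever only the third fails, we construct a counterexample in $L_p[0,1]\times\mathbb R$, $1<p<2$. It follows that inertia strictly enlarges the set of schedules that work for all problems in the class.

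**MSC:** 47H05, 47H09, 47J25, 65K15

**Keywords:** Inertia; Monotone inclusion problem; Bregman distance; Halpern iteration; Block-iterative method

## 1. Introduction

Let $\mathcal E$ be a real reflexive Banach space with dual $\mathcal E^*$. Given monotone Lipschitz operators $A_j:\mathcal E\to\mathcal E^*$, maximal monotone operators $B_j:\mathcal E\to2^{\mathcal E^*}$ and Bregman strongly nonexpansive mappings $T_j$, we seek $u\in\mathcal E$ such that
$$0\in(A_j+B_j)u\quad\text{and}\quad T_ju=u\qquad\text{for every }j.\tag{1.1}$$

For one inclusion in a Hilbert space, Tseng [19] introduced the iteration
$$w_k=(I+\lambda_kB)^{-1}(x_k-\lambda_kAx_k),\qquad x_{k+1}=w_k-\lambda_k(Aw_k-Ax_k).$$
Shehu [13] carried it over to 2-uniformly convex spaces, and Bregman versions for reflexive spaces appear in [15, 17]. Strong convergence is commonly obtained through the anchoring device of Halpern [8], which was applied to Bregman strongly nonexpansive mappings in [14].

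Abass and Adamu [1] combined these tools in a parallel method for (1.1), recalled in Section 3. It has anchoring parameters $\alpha_k$, inertial factors $\theta_k\in[0,\theta]$ with $\theta<1$, a weight $\beta_{k,j}$ for the $j$th problem, and a weight $\beta_{k,0}$ for the current point. Their main result [1, Theorem 3.8] gives strong convergence for finite families when
$$\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad k^2\alpha_k\to\infty,\quad\theta_k\|x_k-x_{k-1}\|\le k^{-2},\quad\liminf_k\beta_{k,0}\beta_{k,j}>0.\tag{1.2}$$

**Remark 1.1.** The last requirement in (1.2) makes every resolvent necessary at every late step. It rules out sequential and block-iterative implementations.

More flexible schedules are known in Hilbert spaces. Bauschke [4] treated cyclic control of nonexpansive mappings. Gibali, Reich and Zalas [7] and Cegielski, Reich and Zalas [6] treated quasi-nonexpansive operators with bounded waiting times, under bounded regularity assumptions. Thresholds for vanishing resolvent parameters are studied in [20]. For a single averaged nonexpansive mapping, Suzuki [16] showed that the first two conditions in (1.2) are necessary and sufficient. We know of no published characterization for an arbitrary array of weights.

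We give one for the method of [1]. Our contributions are as follows.

(i) The method converges to the projection of the anchor for all admissible problems if and only if conditions (C1)–(C3) below hold (Theorem 3.13). This includes countable families, under the uniformity requirements of Assumptions 3.1 and 3.2.

(ii) For finite families in finite dimensions, the exact conditions are (C1) and (C2) (Theorem 3.10).

(iii) In (1.2), the third and fourth requirements can be deleted, and the fifth can be replaced by $\alpha_k/\beta_{k,j}\to0$ (Corollary 3.14).

(iv) Some schedules work for all admissible problems with any constant inertial factor in $(0,1)$, but fail for some problem without inertia (Example 4.2).

Several ideas come from earlier work. Bounding the displacement over a long block by the Cauchy–Schwarz inequality is familiar from quasi-cyclic control [18]. Our finite-dimensional argument adapts a trapping argument for unanchored methods [2, 18]. Condition (C2) is a discrete analogue of Molchanov's condition in spectral theory [10].

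## 2. Preliminaries

For a differentiable convex function $g:\mathcal E\to\mathbb R$, the Bregman distance is
$$D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
We call $g$ *admissible* if it is bounded and uniformly Fréchet differentiable on bounded sets, and $D(x,y)\ge\frac\sigma2\|x-y\|^2$ for some $\sigma>0$. We use the following standard facts for admissible $g$ (see [5, 11, 12]).

- The map $\nabla g$ is a bijection, uniformly continuous on bounded sets. Its inverse $\nabla g^*$ is $1/\sigma$-Lipschitz.
- If $B$ is maximal monotone and $\lambda>0$, then $(\nabla g+\lambda B)^{-1}$ is single-valued and defined on all of $\mathcal E^*$. If also $A:\mathcal E\to\mathcal E^*$ is monotone and Lipschitz, then $A+B$ is maximal monotone, so its graph is sequentially weak–strong closed.
- On a nonempty closed convex set $\Delta$, the function $D(\cdot,x)$ has a unique minimizer $a=\operatorname{Proj}^g_\Delta(x)$. It satisfies $\langle\nabla g(x)-\nabla g(a),u-a\rangle\le0$ for $u\in\Delta$.

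**Definition 2.1.** Let $F(T)$ be the fixed point set of $T:\mathcal E\to\mathcal E$, and let $\hat F(T)$ be the set of weak limits of sequences $(x_n)$ with $Tx_n-x_n\to0$. The mapping $T$ is *Bregman strongly nonexpansive* if, for every $u\in\hat F(T)$,

(a) $D(u,Tx)\le D(u,x)$ for all $x$;

(b) $D(Tx_n,x_n)\to0$ whenever $(x_n)$ is bounded and $D(u,x_n)-D(u,Tx_n)\to0$.

In this case $F(T)=\bigcap_x\{u:D(u,Tx)\le D(u,x)\}$ is closed and convex.

Expanding the definition of $D$ shows that, if $\nabla g(v)=\sum_it_i\nabla g(v_i)$ is a finite convex combination, then
$$\sum_it_iD(u,v_i)=D(u,v)+\sum_it_iD(v,v_i)\qquad(u\in\mathcal E).\tag{2.1}$$

**Lemma 2.2.** *Let $0\le\theta_k\le\theta<1$ and $c_k=\theta_k-\theta_k\theta_{k+1}+\theta_k\theta_{k+1}\theta_{k+2}-\cdots$. For a scalar or vector sequence $(y_k)$ put*
$$\bar y_k=(1-\theta_k)y_k+\theta_ky_{k-1},\qquad\hat y_k=(1-c_k)y_k+c_ky_{k-1}.$$
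*Then $0\le c_k\le\theta_k$, and*
$$\hat y_{k+1}-\hat y_k=(1-c_{k+1})(y_{k+1}-\bar y_k),\tag{2.2}$$
$$y_{k+1}-y_k=-\theta_k(y_k-y_{k-1})+(y_{k+1}-\bar y_k).\tag{2.3}$$

*Proof.* The series is alternating with nonincreasing terms, and $c_k=\theta_k(1-c_{k+1})$. Both identities follow by substitution. ∎

This is the classical device of absolute probability sequences for Markov chains.

Intervals of indices are finite sets of consecutive integers. For a nonnegative sequence $(t_k)$ we write $t(I)=\sum_{k\in I}t_k$.

**Lemma 2.3.** *If $U$ is a finite union of intervals $I$, each with $t(I)\le t'(I)$, then $t(U)\le2t'(U)$.*

*Proof.* In a minimal subcover, each index belongs to at most two intervals. ∎

Let $1<p<2$ and $q=p/(p-1)$. On $L_p=L_p[0,1]$, the function $\frac12\|\cdot\|^2$ is admissible with $\sigma=p-1$ (see [3]). The inverse of its gradient is the $(q-1)$-Lipschitz map
$$J:L_q\to L_p,\qquad J\xi=\|\xi\|^{2-q}|\xi|^{q-2}\xi .$$
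For $\xi\ne0$ put $\chi(\xi)=\|\xi\|^{-1}\int J\xi$. This is the derivative of the norm at $\xi$ in the direction of the constant function $\mathbf 1$.

**Lemma 2.4.** (i) *If $\xi=\sum_it_i\xi_i\ne0$ is a convex combination in $L_q$, then*
$$\|\xi\|\ge\sum_it_i\|\xi_i\|-\frac{q-1}{2\|\xi\|}\sum_it_i\|\xi_i-\xi\|^2 .$$
(ii) *Let $\varphi$ and $\psi$ take the values $(1,-1,0)$ and $(1,1,-2)$ on a partition of $[0,1]$ into three sets of measure $1/3$. Then $t/C\le\chi(\varphi+t\psi)\le Ct$ for $0\le t\le1/2$, where $C$ depends only on $q$.*

*Proof.* (i) Average the inequalities $\|\xi_i\|^2\le\|\xi\|^2+2\langle J\xi,\xi_i-\xi\rangle+(q-1)\|\xi_i-\xi\|^2$ and take square roots.

(ii) We have
$$3\|\varphi+t\psi\|^{q-1}\chi(\varphi+t\psi)=(1+t)^{q-1}-(1-t)^{q-1}-(2t)^{q-1}.$$
Since $q-1>1$, the right side is positive on $(0,1/2]$. It vanishes at $0$ with derivative $2(q-1)$. ∎

## 3. Main Result

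The index set $\mathcal N$ is either $\{1,\dots,N\}$ or $\{1,2,\dots\}$.

**Assumption 3.1.**

(B1) $\mathcal E$ is reflexive and $g$ is admissible.

(B2) For $j\in\mathcal N$, the operator $A_j:\mathcal E\to\mathcal E^*$ is monotone and $L$-Lipschitz, and $B_j$ is maximal monotone. The common constant $L>0$ need not be known.

(B3) Each $T_j:\mathcal E\to\mathcal E$ is Bregman strongly nonexpansive, with $\hat F(T_j)=F(T_j)$.

(B4) The sets $\Delta_j=F(T_j)\cap(A_j+B_j)^{-1}(0)$ have nonempty intersection $\Delta$.

For finite $\mathcal N$ this is the setting of [1], where $\hat F(T_j)=F(T_j)$ is used in the proof of Theorem 3.8.

**Assumption 3.2.** We have $\alpha_k\in(0,1)$ and $0\le\theta_k\le\theta<1$. For each $k$, the weights $\beta_{k,j}\ge0$, $j\in\{0\}\cup\mathcal N$, sum to $1$, and only finitely many are nonzero. For some $N_0$,
$$\liminf_k\sum_{0\le j\le N_0}\beta_{k,j}>0 .$$

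The last requirement is automatic for finite $\mathcal N$. We say that $j\in\mathcal N$ is *active* at step $k$ if $\beta_{k,j}>0$.

**Algorithm 1.**

**Initialization:** Take $x_0,x_1\in\mathcal E$, $\lambda_1>0$, $\mu\in(0,\sigma)$ and a summable sequence $\eta_k\ge0$. For $k\ge1$, perform the following steps.

**Step 1:** Set $z_k=v_{k,0}=\nabla g^*\big((1-\theta_k)\nabla g(x_k)+\theta_k\nabla g(x_{k-1})\big)$.

**Step 2:** For each active $j$, set
$$\begin{aligned}w_{k,j}&=(\nabla g+\lambda_kB_j)^{-1}(\nabla g(z_k)-\lambda_kA_jz_k),\\ y_{k,j}&=\nabla g^*\big(\nabla g(w_{k,j})-\lambda_k(A_jw_{k,j}-A_jz_k)\big),\qquad v_{k,j}=T_jy_{k,j}.\end{aligned}$$

**Step 3:** Let $\lambda_{k+1}$ be the minimum of $\lambda_k+\eta_k$ and the numbers $\mu\|z_k-w_{k,j}\|/\|A_jz_k-A_jw_{k,j}\|$, over the active $j$ with nonzero denominator.

**Step 4:** Set
$$x_{k+1}=\nabla g^*\Big(\alpha_k\nabla g(x_0)+(1-\alpha_k)\sum_{j\ge0}\beta_{k,j}\nabla g(v_{k,j})\Big).$$

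For a finite family and positive weights, this is Algorithm 2 of [1], without its stopping test and its additional restriction on $\theta_k$. The step-size rule goes back to [9].

To state the criterion, put
$$s_k=1-\beta_{k,0},\qquad\rho_k=\frac{s_k}{\beta_{k,0}+\theta_{k+1}}\in[0,\infty],\qquad\beta_j(I)=\sum_{k\in I}\beta_{k,j},$$
and
$$W_n=\{k\ge1:n\le\alpha_1+\dots+\alpha_{k-1}<n+1\}.$$

**Definition 3.3.** An interval $I$ is *$(j,\varepsilon,m)$-good* if
$$\alpha(I)\le\varepsilon\beta_j(I)\qquad\text{and}\qquad\alpha(I)\rho(I')\le\varepsilon$$
for some set $I'$ obtained by deleting at most $m$ indices from $I$. Our conditions are:

**(C1)** $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

**(C2)** For each $j\in\mathcal N$, $\beta_j(I_n)\to\infty$ whenever $I_n$ are intervals with $\min I_n\to\infty$ and $\inf_n\alpha(I_n)>0$.

**(C3)** For each $j\in\mathcal N$ and $\varepsilon>0$ there is $m\ge1$ such that, for all large $n$,
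$$\alpha\big(\{k\in W_n:k\text{ lies in no }(j,\varepsilon,m)\text{-good interval}\}\big)\le\varepsilon .$$

**Remark 3.4.** On a good interval the $j$th problem outweighs the anchor, and the iterates cannot travel far without losing energy (Lemma 3.7). Under (C1), each $W_n$ is an interval and $\alpha(W_n)\to1$. We also note that $\rho_k\ge s_k/2$ always, and that $\rho_k\le2s_k$ if $s_k\le1/2$.

Assumptions 3.1 and 3.2 are in force from now on. Write
$$a=\operatorname{Proj}^g_\Delta(x_0),\qquad b_k=D(a,x_k),\qquad e_{k,j}=D(a,z_k)-D(a,v_{k,j}),$$
and $h(x)=\langle\nabla g(x_0)-\nabla g(a),x-a\rangle$, so that $h\le0$ on $\Delta$. The letter $C$ denotes positive constants independent of the indices.

**Lemma 3.5.** *There is $k_0$ such that, for $k\ge k_0$, active $j$ and $u\in\Delta_j$,*
$$D(u,v_{k,j})\le D(u,y_{k,j})\le D(u,z_k)-C^{-1}\|z_k-w_{k,j}\|^2.\tag{3.1}$$
*All the iterates lie in a bounded set. Moreover, fix $j$ and suppose that $e_{k,j}\to0$ along a sequence of steps $k\ge k_0$ at which $j$ is active. Then, along this sequence, $v_{k,j}-z_k\to0$ and every weak cluster point of $z_k$ belongs to $\Delta_j$.*

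*Proof.* We have $\lambda_k\ge\min\{\lambda_1,\mu/L\}$, and $\lambda_k-\sum_{i<k}\eta_i$ is nonincreasing. Thus $\lambda_k$ has a positive limit. Fix $\mu'\in(\mu,\sigma)$ and $k_0$ such that $\mu\lambda_k/\lambda_{k+1}\le\mu'$ for $k\ge k_0$. Dropping indices, Steps 2 and 3 give
$$\|\nabla g(y)-\nabla g(w)\|\le\mu'\|z-w\|,\qquad\nabla g(z)-\nabla g(y)\in\lambda(A+B)w.\tag{3.2}$$
By monotonicity,
$$D(u,z)-D(u,y)-D(w,z)+D(w,y)=\langle\nabla g(z)-\nabla g(y),w-u\rangle\ge0 .$$
Also $D(w,z)\ge\frac\sigma2\|z-w\|^2$ and
$$D(w,y)=\langle\nabla g(w)-\nabla g(y),w-y\rangle-D(y,w)\le\frac{\mu'^2}{2\sigma}\|z-w\|^2 .$$
This proves (3.1). By (2.1), $b_{k+1}\le\max\{b_0,b_k,b_{k-1}\}$ for $k\ge k_0$, and boundedness follows.

If $e_{k,j}\to0$, then (3.1) and (3.2) give $z-w\to0$ and $y-w\to0$. Definition 2.1 gives $T_jy-y\to0$, so weak cluster points lie in $\hat F(T_j)=F(T_j)$. They are zeros of $A_j+B_j$ by (3.2), because $\nabla g(z)-\nabla g(y)\to0$. ∎

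In the next three lemmas we assume (C1) and enlarge $k_0$ so that $\alpha_k\le1/2$ for $k\ge k_0$. Only steps $k\ge k_0$ are considered. Put
$$\ell_k=\alpha_k+|b_{k+1}-b_k|+|b_k-b_{k-1}| .$$

**Lemma 3.6.** *For every interval $I$, $\ell(I)\le C(1+\alpha(I))$. Furthermore,*
$$\|z_k-x_k\|^2+\theta_k\|z_k-x_{k-1}\|^2+\sum_{j\ge0}\beta_{k,j}\big(e_{k,j}+\|x_{k+1}-v_{k,j}\|^2\big)\le C\ell_k,\tag{3.3}$$
$$b_{k+1}\le(1-\alpha_k)\bar b_k+\alpha_kh(x_{k+1}).\tag{3.4}$$

*Proof.* Applying (2.1) to Steps 1 and 4 gives
$$\begin{aligned}&\alpha_kb_0+(1-\alpha_k)\bar b_k-b_{k+1}=\alpha_kD(x_{k+1},x_0)\\&\qquad+(1-\alpha_k)\Big[(1-\theta_k)D(z_k,x_k)+\theta_kD(z_k,x_{k-1})+\sum_{j\ge0}\beta_{k,j}\big(e_{k,j}+D(x_{k+1},v_{k,j})\big)\Big].\end{aligned}$$
Every term on the right is nonnegative, and the left side is at most $C\ell_k$. This yields (3.3). It also yields (3.4), since $b_0-D(x,x_0)=h(x)-D(x,a)$.

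The same identity shows that $b_{k+1}-\bar b_k\le\alpha_kb_0$. Since $(\hat b_k)$ is bounded, summing (2.2) gives $\sum_{k\in I}|b_{k+1}-\bar b_k|\le C(1+\alpha(I))$. The bound on $\ell(I)$ now follows from (2.3) and $\theta<1$. ∎

**Lemma 3.7.** (i) *For $k<l$,*
$$\|z_l-z_k\|^2\le C\big(1+\rho([k,l))\big)\,\ell([k,l]).$$
(ii) *For each $\tau>0$ there is $\kappa>0$ such that $\|z_{k+1}-z_k\|+\|x_{k+1}-z_k\|\le\tau$ whenever $\ell_k+\ell_{k+1}<\kappa$.*

*Proof.* (i) First let $l=k+1$. Using (3.3) and the triangle inequality through $x_{k+1}$ and through $x_k$, respectively, we bound both $\beta_{k,0}\|z_{k+1}-z_k\|^2$ and $\theta_{k+1}\|z_{k+1}-z_k\|^2$ by $C(\ell_k+\ell_{k+1})$. The claim follows because $(\beta_{k,0}+\theta_{k+1})^{-1}\le1+\rho_k$.

Next let $\rho([k,l))\le1/4$. Then $s([k,l))\le1/2$, so $\prod_{i=k}^{l-1}\beta_{i,0}\ge1/2$. Set
$$b^*=\max\{b_{k-1},\dots,b_l\},\qquad\Psi(x)=b^*-D(a,x)+D(z_l,x).$$
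The function $\Psi$ is affine in $\nabla g(x)$ and uniformly bounded on the iterates. It is nonnegative at $x_i$, $z_i$ and $v_{i,j}$ for $k\le i\le l$. Hence
$$\Psi(x_{i+1})\ge\beta_{i,0}\Psi(z_i)-C\alpha_i\qquad(k\le i<l).$$
For $\Psi_i=\min\{\Psi(x_i),\Psi(z_i)\}$, Step 1 therefore gives
$$\Psi_{k+1}\ge(1-\theta)\Psi(x_{k+1}),\qquad\Psi_{i+1}\ge\min\{\Psi(x_{i+1}),\Psi(x_i)\}\ge\beta_{i,0}\Psi_i-C\alpha_i .$$
Iterating, we obtain
$$\Psi(z_l)\ge\tfrac12(1-\theta)\Psi(z_k)-C\alpha([k,l)).$$
Now $\Psi(z_k)\ge D(z_l,z_k)$, while
$$\Psi(z_l)=b^*-D(a,z_l)\le b^*-b_{l+1}+C\alpha_l\le C\ell([k,l]).$$
This proves the claim in the second case.

In general, cut $[k,l)$ by alternately taking a maximal, possibly empty, piece of $\rho$-mass at most $1/4$ and then a single step. There are at most $C(1+\rho([k,l)))$ pieces. Apply the two cases to the pieces and use the Cauchy–Schwarz inequality.

(ii) Suppose that $\ell_k+\ell_{k+1}\to0$ along a sequence of steps. Then $k\to\infty$. By Assumption 3.2, on a subsequence, $\beta_{k,j}$ is bounded away from zero for some fixed $j\ge0$. By (3.3), $e_{k,j}$, $x_{k+1}-v_{k,j}$ and $z_{k+1}-x_{k+1}$ tend to zero. Finally $v_{k,j}-z_k\to0$, by Lemma 3.5 if $j\ge1$ and trivially if $j=0$. So no sequence can violate (ii). ∎

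**Lemma 3.8.** *Suppose that, for every $\varepsilon_0>0$,*
$$\alpha(\{k\in W_n:h(z_k)>\varepsilon_0\})\to0 .\tag{3.5}$$
*Then $x_k\to a$.*

*Proof.* By Lemmas 3.6 and 3.7(ii), the number of $k\in W_n$ with $h(x_{k+1})>h(z_k)+\varepsilon_0$ is bounded in $n$. Since $\alpha_k\to0$, (3.5) implies
$$H_n:=\sum_{k\in W_n}\alpha_kh(x_{k+1})^+\to0 .$$
From $\bar b_k\ge(1-\theta)\hat b_k$, (2.2) and (3.4), we get
$$\hat b_{k+1}\le\big(1-(1-\theta)^2\alpha_k\big)\hat b_k+\alpha_kh(x_{k+1})^+ .$$
Thus $V_n=\hat b_{\min W_n}$ satisfies $V_{n+1}\le e^{-(1-\theta)^2/2}V_n+H_n$ for large $n$, and so $V_n\to0$. On $W_n$ we have $(1-\theta)b_k\le\hat b_k\le V_n+H_n$. ∎

**Theorem 3.9.** *Under Assumptions 3.1 and 3.2 and conditions* (C1)–(C3), *the sequence generated by Algorithm 1 converges strongly to $\operatorname{Proj}^g_\Delta(x_0)$.*

*Proof.* Fix $\varepsilon_0>0$. Call $k$ *$(j,\tau)$-accurate* if there is a step $i\ge k_0$ at which $j$ is active, with $e_{i,j}\le\tau$ and $\|z_i-z_k\|\le\tau$.

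There is $\tau\in(0,1)$ such that $h(z_k)\le\varepsilon_0$ whenever $k$ is $(j,\tau)$-accurate for all $j\in\mathcal N$ with $j\le1/\tau$. Otherwise, letting $\tau\to0$ and using reflexivity and Lemma 3.5, we would find $u\in\Delta$ with $h(u)\ge\varepsilon_0$. Fix such a $\tau$, and fix $j$. By Lemma 3.8, it suffices to show that the $\alpha$-mass of the indices in $W_n$ that are not $(j,\tau)$-accurate tends to zero.

Let $\varepsilon>0$ and take $m$ from (C3). The $(j,\varepsilon,m)$-good intervals $I$ meeting $W_n$ satisfy
$$\sup_I\alpha(I)\to0\qquad(n\to\infty).\tag{3.6}$$
Indeed, otherwise (C2) would give such intervals with $\alpha(I)$ bounded away from zero and $\rho(I')\ge(\beta_j(I)-m)/2\to\infty$, contrary to goodness. In particular, for large $n$ they lie in $W_{n-1}\cup W_n\cup W_{n+1}$.

Suppose that such an interval contains an index that is not $(j,\tau)$-accurate. We claim that, for large $n$,
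$$\alpha(I)\le C\varepsilon\tau^{-2}\ell(I),\tag{3.7}$$
with $C$ independent of $\varepsilon$ and $m$. One of the following two cases must occur.

*Case 1: $e_{i,j}>\tau$ at every $i\in I$ at which $j$ is active.* Then (3.3) gives $\tau\beta_j(I)\le C\ell(I)$, and (3.7) follows from $\alpha(I)\le\varepsilon\beta_j(I)$.

*Case 2: $\|z_l-z_k\|>\tau$ for some $k<l$ in $I$.* Take $\kappa$ from Lemma 3.7(ii) for the tolerance $\tau/(2m)$. If $\ell(I)\ge\kappa$, then (3.7) follows from (3.6). Otherwise, the steps in $[k,l)\setminus I'$ contribute at most $\tau/2$ to the displacement. The remaining steps form at most $m+1$ intervals. Lemma 3.7(i) and the Cauchy–Schwarz inequality give
$$\tau^2/4\le C\big(m+1+\rho(I')\big)\ell(I).$$
Multiply by $\alpha(I)$. Since $\alpha(I)\rho(I')\le\varepsilon$, and $(m+1)\alpha(I)\le\varepsilon$ for large $n$, we obtain (3.7).

By Lemmas 2.3 and 3.6, the union of these intervals has $\alpha$-mass at most $C\varepsilon\tau^{-2}$. Together with (C3), this bounds the mass of the inaccurate indices in $W_n$ by $\varepsilon+C\varepsilon\tau^{-2}$ for large $n$. As $\varepsilon$ is arbitrary, the proof is complete. ∎

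This proof concerns a single orbit. It therefore also applies to parameters chosen during the computation, provided their realized values satisfy the hypotheses.

**Theorem 3.10.** *Fix parameters satisfying Assumption 3.2. If Algorithm 1 converges to $\operatorname{Proj}^g_\Delta(x_0)$ for all initializations and all data satisfying Assumption 3.1 with $\mathcal E=\mathbb R$, then* (C1) *and* (C2) *hold. Conversely,* (C1) *and* (C2) *imply this convergence whenever $\mathcal N$ is finite and $\dim\mathcal E<\infty$.*

*Proof.* *Necessity.* Take $g(x)=x^2/2$ and $A_i=B_i=0$ for all $i$. First let every $T_i$ be the identity, with $x_0=0$ and $x_1=1$. Then $x_k>0$ for $k\ge1$, and
$$\min\{x_{k+1},x_k\}\ge(1-\alpha_k)\min\{x_k,x_{k-1}\}.$$
So convergence to $0$ forces $\sum\alpha_k=\infty$.

Now replace one mapping $T_j$ by $0$, and let $x_0=x_1=1$. The orbit is the positive sequence
$$\omega_0=\omega_1=1,\qquad\omega_{k+1}=\alpha_k+(1-\alpha_k)(1-\beta_{k,j})\bar\omega_k .\tag{3.8}$$
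By hypothesis $\omega_k\to0$, so $\alpha_k\to0$. By (2.2),
$$\hat\omega_{k+1}-\hat\omega_k=(1-c_{k+1})\big[\alpha_k(1-\bar\omega_k)-(1-\alpha_k)\beta_{k,j}\bar\omega_k\big].\tag{3.9}$$
Summing over intervals with $\min I_n\to\infty$ gives $\alpha(I_n)\le o(1)(1+\beta_j(I_n))$, which proves (C2).

*Sufficiency.* Fix $\varepsilon_0>0$. We claim that there is $\kappa>0$ such that $\ell(I)\ge\kappa$ for every $I=[k,l]$ with $k\ge k_0$, $h(z_k)>\varepsilon_0$ and $\min_{j\in\mathcal N}\beta_j(I)\ge1$.

If not, take such intervals with $\ell(I)\to0$. By compactness and (3.3), we may assume that $z_k$ and $x_k$ tend to a point $u$ with $h(u)\ge\varepsilon_0$. The set $\mathcal N'=\{j:u\notin\Delta_j\}$ is then nonempty. By Lemma 3.5 there is $\tau>0$ such that $e_{i,j}\ge\tau$ whenever $j\in\mathcal N'$ is active at $i\ge k_0$ and $D(u,z_i)\le\tau$.

Put $M_i=\max\{D(u,x_i),D(u,z_i)\}$. As long as $M_i\le\tau$, relations (2.1), (3.1) and (3.3) give
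$$M_{i+1}\le M_i+C\Big(\alpha_i+\sum_{j\in\mathcal N'}\beta_{i,j}\Big)\le M_i+C\tau^{-1}\ell_i .$$
Since $M_k\to0$ and $\ell(I)\to0$, eventually $M_i\le\tau$ throughout $I$. Then $\tau\le\tau\beta_j(I)\le C\ell(I)$ for $j\in\mathcal N'$, a contradiction. The claim follows.

Let $\delta>0$. By (C2), for large $n$, every $k\in W_n$ with $h(z_k)>\varepsilon_0$ begins an interval as in the claim with $\alpha(I)\le\delta\le(\delta/\kappa)\ell(I)$. Lemmas 2.3 and 3.6 bound the mass in (3.5) by $C\delta/\kappa$. Now apply Lemma 3.8. ∎

We turn to the necessity of (C3). In the next two lemmas, **(C1) and (C2) hold, and (C3) fails for an index $j$**. We abbreviate $\beta_k=\beta_{k,j}$ and interpret $0/0$ as $0$. By Theorem 3.10 with a single mapping, the sequence (3.8) tends to zero. Hence (3.9) gives
$$\sum_{k\in G}\beta_k\bar\omega_k^2\to0\quad\text{for intervals }G\text{ with }\min G\to\infty\text{ and }\alpha(G)\le1 .\tag{3.10}$$

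**Lemma 3.11.** *For each $\kappa\in(0,1/2]$ there are $\varepsilon_1>0$ and a sequence of pairs $(G,f)$, where $G=[k_1,k_2)$, $k_1\to\infty$ and $f=(f_k)\subset[0,\kappa]$, such that*
$$|f_{k+1}-f_k|\le o(1)s_k\ \text{ uniformly in }k,\qquad f_{k_1}\ge\varepsilon_1,\qquad\sum_{k\in G}\alpha_kf_k\ge\varepsilon_1,$$
$$\sum_{k\in G}\Big(\alpha_k+\beta_kf_k+\frac{(f_{k+1}-f_k)^2}{\rho_k}\Big)\le\kappa .$$

*Proof.* Let $\varepsilon\le1$ witness the failure of (C3). For each $m\ge2$ there are arbitrarily large $n$ for which the set $S\subset W_n$ of indices lying in no $(j,\varepsilon,m)$-good interval has $\alpha(S)>\varepsilon$.

Call $I$ *heavy* if $\alpha(I)\le\varepsilon\beta(I)$. For $k\in S$, the singleton $\{k\}$ is not heavy, since it would then be good. Let $k^-<k<k^+$ be the nearest indices for which $[k^-,k]$ and $[k,k^+]$ are heavy. By (C1) and (C2), if $n$ is large they exist and $\alpha([k^-,k^+])\le1/m$. All these intervals lie in one interval of $\alpha$-mass at most $3$. Let $U$ be the union of the non-heavy intervals $(k^-,k]$ and $[k,k^+)$, $k\in S$. By Lemma 2.3, $\beta(U)\le6/\varepsilon$.

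In each maximal interval of $U$, let $k$ and $l$ be the first and last elements of $S$. Set $f=1$ on $[k,l]$, and call $[k^-,k]$ and $[l,l^+]$ *ramps*. On each ramp, $f$ will pass monotonically between $1$ and the value $0$ at the outer endpoint. Elsewhere set $f=0$. Thus $f=1$ on $S$ and $f=0$ outside $U$.

A ramp $I=[i_1,i_2]$ is heavy but not good. Therefore the numbers $d_i=\min\{\varepsilon/m,\alpha(I)\rho_i\}$ satisfy $d(I)>\varepsilon$. Otherwise at most $m$ of them would equal $\varepsilon/m$, and deleting those indices would show that $I$ is good. It follows that $d([i_1,i_2))\ge\varepsilon/2$. Define $f$ on the ramp by
$$|f_{i+1}-f_i|=\frac{d_i}{d([i_1,i_2))}\le\min\Big\{\frac2m,\frac{2\alpha(I)\rho_i}\varepsilon\Big\}\le\frac{4s_i}{m\varepsilon}\qquad(i_1\le i<i_2).$$
For the last inequality, use the first entry of the minimum if $s_i>1/2$ and the second otherwise.

The ramp contributes at most $2\alpha(I)/\varepsilon$ to $\sum(f_{i+1}-f_i)^2/\rho_i$, and each index lies in at most two ramps. Hence
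$$\sum_i\Big(\beta_if_i+\frac{(f_{i+1}-f_i)^2}{\rho_i}\Big)\le\frac{18}\varepsilon .$$

Multiply $f$ by $\kappa\varepsilon/36$. For large $n$, we can cut $W_n$ into at most $9/\kappa$ intervals of $\alpha$-mass at most $\kappa/2$. One of them meets $S$ in a set of mass at least $\kappa\varepsilon/9$. Let $G$ be the part of that interval starting at its first element of $S$. Take $\varepsilon_1=(\kappa\varepsilon)^2/324$ and let $m\to\infty$. ∎

The next lemma builds the dual orbit of the counterexample. The vectors $Q_k$ will be the outputs of $T_j$, and the $P_k$ those of all other mappings.

**Lemma 3.12.** *Let $q>2$. There are $P_k,Q_k\in L_q$ such that the sequence defined by $\xi_0=\xi_1=\mathbf 1$ and*
$$\zeta_k=\bar\xi_k,\qquad Z_k=(1-s_k)\zeta_k+(s_k-\beta_k)P_k+\beta_kQ_k,\qquad\xi_{k+1}=\alpha_k\mathbf 1+(1-\alpha_k)Z_k$$
*has the following properties.*

(a) $\|P_k\|=\|\zeta_k\|$, $\int P_k=\int\zeta_k$ *and* $\|Q_k\|\le\|\zeta_k\|$.

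(b) $P_k-\zeta_k\to0$, *and all weak cluster points of $(J\zeta_k)$ are constant functions.*

(c) *Along any sequence $k\to\infty$ with $\|\zeta_k\|-\|Q_k\|\to0$, we have $Q_k-\zeta_k\to0$ and $\int J\zeta_k\to0$.*

(d) $\xi_k\not\to0$.

*Proof.* Here $C$ depends only on $q$ and $\theta$. We apply Lemma 3.11 with a small $\kappa$, also depending only on $q$ and $\theta$, which is specified below. Property (a) will hold at every step, so $\|\xi_k\|\le1$ throughout.

The construction proceeds in stages $\nu=1,2,\dots$. In stage $\nu$, let $\varphi$ and $\psi$ have period $3^{-\nu}$ and take the values $(1,-1,0)$ and $(1,1,-2)$ on the successive thirds of a period. They are orthogonal to each other, to $\mathbf 1$, and to the functions used in earlier stages. Put $\gamma_t=\varphi+t\psi$. During the stage we will have
$$\xi_k=\pi_k+r_k\varphi+r'_k\psi,$$
where $\pi_k$ lies in the span of $\mathbf 1$ and the earlier functions.

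Fix $\delta\in(0,1/\nu)$, small compared with $\varepsilon_1$, and choose a pair $(G,f)$ far along the sequence of Lemma 3.11. The stage has three consecutive phases:

- a *rest phase*, beginning where the previous stage ended;
- a *starting phase* of $\alpha$-mass $\delta+o(1)$, ending just before $k_1$;
- a *growth phase* on $G$.

The symbol $o(1)$ refers to moving along the sequence of pairs, with $\delta$ and the earlier stages fixed. It is uniform over the last two phases.

In all phases, the $\pi$-component of $P_k$ will be $\bar\pi_k$, and that of $Q_k$ will be $0$. Comparison with (3.8) gives $\|\pi_k\|\le M\omega_k$ throughout the stage, where $M\ge1$ depends only on its first index. By (3.10),
$$\pi_k=o(1),\qquad\bar\pi_k=o(1),\qquad\sum_{k\in G}\beta_k\|\bar\pi_k\|^2=o(1).\tag{3.11}$$

*Rest phase.* Take $P_k=\zeta_k$ and $Q_k=0$. Then $\xi_k=\pi_k$, so the last two states are $o(1)$.

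*Starting phase.* Let $\gamma=\gamma_{f_{k_1}}/\|\gamma_{f_{k_1}}\|$, and let $\Phi=\langle J\gamma,\cdot\rangle$ be its norming functional. Take $P_k=\zeta_k$ and $Q_k=\Phi(\zeta_k)\gamma$. Then
$$\xi_k=\Phi(\xi_k)\gamma+o(1),\qquad\Phi(\xi_{k+1})=\alpha_k\Phi(\mathbf 1)+(1-\alpha_k)\Phi(\zeta_k).$$
Hence $\|\xi_k\|\le\delta+o(1)$ in this phase. By Lemma 2.4(ii), $\Phi(\mathbf 1)\ge\varepsilon_1/C$, and our choice of $\delta$ is made so that $\delta\le\Phi(\mathbf 1)/4$. Now (2.2) and (2.3) yield
$$\xi_{k_1}-\xi_{k_1-1}=o(1),\qquad\xi_{k_1}=r_{k_1}\gamma_{f_{k_1}}+o(1),\qquad r_{k_1}\ge\delta\varepsilon_1/C .\tag{3.12}$$

*Growth phase: the controls.* For $k\in G$, set
$$t_k=\frac{(f_{k+1}-f_k)\hat r_k}{(1-c_{k+1})(1-\alpha_k)s_k},\qquad P_k=\zeta_k+t_k\psi+t_k'\gamma_{f_{k+1}},\qquad Q_k=P_k-\bar\pi_k+t_k''\gamma_{f_{k+1}} .$$
The scalars $t'_k$ and $t''_k$ will be chosen so that
$$\|P_k\|=\|\zeta_k\|,\qquad\|Q_k\|=(1-f_k)\|\zeta_k\|.\tag{3.13}$$
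The coefficients $r_k,r_k'$ are bounded, so $t_k=o(1)$.

We first show that, for as long as the construction is defined,
$$\xi_k=r_k\gamma_{f_k}+o(1),\qquad\zeta_k=\bar r_k\gamma_{f_{k+1}}+o(1).\tag{3.14}$$
Let $\Lambda_k(\pi+r\varphi+r'\psi)=r'-f_kr$ and $d_k=\xi_k-\xi_{k-1}$. Whatever $t_k'$ and $t_k''$ are,
$$\Lambda_{k+1}(\xi_{k+1}-\zeta_k)=-\alpha_k\Lambda_{k+1}(\zeta_k)+(1-\alpha_k)s_kt_k=o(1).$$
By (2.3), $\Lambda_{k+1}(d_{k+1})=-\theta_k\Lambda_k(d_k)+o(1)$, and hence $\Lambda_k(d_k)=o(1)$. Next, (2.2) and the choice of $t_k$ give
$$\begin{aligned}\Lambda_{k+1}(\hat\xi_{k+1})&=\Lambda_k(\hat\xi_k)-(1-c_{k+1})\alpha_k\Lambda_{k+1}(\zeta_k)\\&=\big(1-(1-c_{k+1})\alpha_k\big)\Lambda_k(\hat\xi_k)+o(1)\alpha_k .\end{aligned}$$
By (3.12), it follows that $\Lambda_k(\hat\xi_k)=o(1)$. Together with (3.11), this proves (3.14).

*Growth phase: the induction.* Put $R_k=\|\xi_k\|$ and $R_k^*=\max_{k_1-1\le i\le k}R_i$. We show inductively that the construction can be continued and that
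$$r_k>0,\qquad R_k\ge R_k^*/2 .\tag{3.15}$$
This holds at $k_1-1$ and $k_1$. Suppose that it holds up to some $l\in G$, and consider $k_1\le k\le l$. By (3.12), $R^*_k$ is bounded away from zero independently of $(G,f)$. By (3.14) and (3.15), the numbers $\bar r_k$, $\hat r_k$ and $\|\zeta_k\|$ lie between $R_k^*/C$ and $CR_k^*$.

For any $w\in L_q$, the convex function $t\mapsto\|w+t\gamma_{f_{k+1}}\|$ has slope at least $\|\gamma_{f_{k+1}}\|-2\|w\|/t$ at $t>0$. If $w=o(1)$, this is at least $1/C$ on $t\ge\bar r_k/4$. By (3.14), we can therefore solve both equations (3.13) in this range, and the solutions satisfy
$$\|P_k-\zeta_k\|\le CR_k^*\frac{|f_{k+1}-f_k|}{s_k},\qquad\|Q_k-P_k\|\le C\big(\|\bar\pi_k\|+f_kR_k^*\big),\tag{3.16}$$
$$P_k=\zeta_k+o(1),\qquad Q_k=(1-f_k)\zeta_k+o(1),\qquad Z_k=(1-\beta_kf_k)\zeta_k+o(1).\tag{3.17}$$
In particular, $r_{l+1}>0$, $\|Z_k\|\ge R_k^*/C$ and $\|\xi_{k+1}-\zeta_k\|\le2\kappa R_k^*$. By (2.3) and (3.12),
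$$\|d_k\|+\|d_{k+1}\|\le C\kappa R_k^* .\tag{3.18}$$

We next estimate the norm lost by averaging. Put
$$\kappa_k=\alpha_k+\beta_kf_k+\frac{(f_{k+1}-f_k)^2}{\rho_k}+\frac{\alpha_k^2+\beta_k\|\bar\pi_k\|^2}{(R_{k_1}^*)^2}.$$
By Lemma 3.11 and (3.11), we may assume that $\sum_{k\in G}\kappa_k\le2\kappa$. When $s_k>0$, both $(1-s_k)/s_k$ and $\theta_{k+1}$ are at most $1/\rho_k$. Also
$$\|\xi_{k+1}-\zeta_k\|\le2\alpha_k+s_k\|P_k-\zeta_k\|+\beta_k\|Q_k-P_k\| .$$
Therefore (3.16) implies
$$s_k(1-s_k)\|P_k-\zeta_k\|^2+\beta_k\|Q_k-P_k\|^2+\theta_{k+1}\|\xi_{k+1}-\zeta_k\|^2\le C\kappa_k(R_k^*)^2.\tag{3.19}$$
By (2.3) and convexity,
$$\|d_{k+1}\|^2\le\theta_k\|d_k\|^2+(1-\theta)^{-1}\|\xi_{k+1}-\zeta_k\|^2 .$$
So $\iota_k=\theta_k\|d_k\|^2/(R_k^*)^2$ satisfies $\iota_{k+1}\le\theta\iota_k+C\kappa_k$. Since $\iota_{k_1}=o(1)$, we get $\sum_{k=k_1}^l\iota_k\le C\kappa$.

Apply Lemma 2.4(i) to the averages $\zeta_k$ and $Z_k$. For $Z_k$, the weighted sum of squared deviations is at most twice the sum of the first two terms in (3.19). We obtain
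$$\|\zeta_k\|\ge\bar R_k-C\iota_kR_k^*,\qquad\|Z_k\|\ge\|\zeta_k\|-C\kappa_kR_k^* .$$
By convexity of the norm, $R_{k+1}\ge(1-\alpha_k)\|Z_k\|+\alpha_k\chi(Z_k)$. Moreover $\chi(Z_k)=\chi(\gamma_{f_k})+o(1)$, by (3.14) and (3.17). Lemma 2.4(ii) now yields
$$R_{k+1}-\bar R_k\ge C^{-1}\alpha_kf_k-C(\iota_k+\kappa_k)R_k^* .$$
Summing by means of (2.2), we find that for $k_1\le i\le l$,
$$\hat R_{l+1}\ge\hat R_i+C^{-1}\sum_{k=i}^l\alpha_kf_k-C\kappa R_l^* .\tag{3.20}$$

The number $\hat R_k$ is within $\|d_k\|$ of both $R_k$ and $R_{k-1}$. Thus (3.18) and (3.20) give $R_{l+1}\ge(1-C\kappa)R_l^*$. We fix $\kappa$ so that $C\kappa\le1/2$ here, and this completes the induction.

Taking $i=k_1$ and $l=k_2-1$ in (3.20) gives $R^*_{k_2}\ge\varepsilon_1/C$. This bound does not depend on the stage, which proves (d).

*The remaining properties.* In stage $\nu$, choose $(G,f)$ so far along that all the preceding estimates hold and all $o(1)$ terms are at most $\delta$. Property (a) and the first part of (b) hold by construction.

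Throughout stage $\nu\ge2$, the vector $\zeta_k$ is within $C/\nu$ of a function of period $3^{1-\nu}$. In the rest phase, this holds because $\zeta_k$ is a convex combination of $0$, $\mathbf 1$ and the last two states of the previous stage. In the other phases it was shown above. The map $J$ is Lipschitz and preserves periods. So every weak cluster point of $(J\zeta_k)$ has all the periods $3^{-\nu}$, and is constant.

Property (c) is immediate in the rest phases, where $Q_k=0$, and in the starting phases, where $\|\zeta_k\|\le2/\nu$. In the growth phases, its hypothesis says that $f_k\|\zeta_k\|\to0$. The conclusion follows from (3.17), Lemma 2.4(ii) and $\int J\zeta_k=\|\zeta_k\|(\chi(\gamma_{f_k})+o(1))$. ∎

**Theorem 3.13.** *Fix $(\alpha_k)$, $(\beta_{k,j})$ and $(\theta_k)$ satisfying Assumption 3.2. The following are equivalent.*

(i) *For all data satisfying Assumption 3.1 and every initialization, Algorithm 1 converges strongly to $\operatorname{Proj}^g_\Delta(x_0)$.*

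(ii) *Conditions* (C1), (C2) *and* (C3) *hold.*

*If* (C1) *and* (C2) *hold but* (C3) *fails, then for each $p\in(1,2)$ there is a counterexample to* (i) *with $\mathcal E=L_p[0,1]\times\mathbb R$, $g(x,\tau)=\frac12\|x\|_p^2+\frac12\tau^2$ and all $A_i=B_i=0$.*

*Proof.* By Theorems 3.9 and 3.10, only the last assertion remains. Take $j$ and the sequences of Lemma 3.12, with $q=p/(p-1)$.

The real coordinate serves to keep the points of the orbit distinct. Put
$$\tau_0=0,\qquad\tau_1=1,\qquad\tau_{k+1}=(1-\alpha_k)(1-s_k+s_k\delta_k)\bar\tau_k,$$
with $\delta_k\in[1/4,1/2]$. Every $\bar\tau_k$ is positive. If $k<k'$ are consecutive steps with $s_k,s_{k'}>0$, then $\bar\tau_{k'}$ is strictly increasing in $\delta_k$. We can therefore choose the $\delta_k$ successively so that the numbers $\bar\tau_k$ with $s_k>0$ are distinct.

At the points $X_k=(J\zeta_k,\bar\tau_k)$ with $s_k>0$, define
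$$T_jX_k=(JQ_k,\delta_k\bar\tau_k),\qquad T_iX_k=(JP_k,\delta_k\bar\tau_k)\quad(i\ne j).$$
At every other point, define
$$T_j(x,\tau)=(0,0),\qquad T_i(x,\tau)=\Big(\Big(\int J^{-1}x\Big)\mathbf 1,\,0\Big)\quad(i\ne j).$$
Let $M_j=\{0\}$, and let $M_i=\mathbb R\mathbf 1\times\{0\}$ for $i\ne j$. For every $i\in\mathcal N$ we have $M_i\subset F(T_i)$. Since $D(u,X)=g(u)+g(X)-\langle\nabla g(X),u\rangle$, Lemma 3.12(a) and the definitions give
$$D(u,X)-D(u,T_iX)=g(X)-g(T_iX)\ge0\qquad(u\in M_i,\ X\in\mathcal E).$$

Suppose that $g(X)-g(T_iX)\to0$ along a bounded sequence of points $X$. We claim that $T_iX-X\to0$ and that all weak cluster points lie in $M_i$. For points other than the $X_k$, this follows from $T_iX\in M_i$ and $g(X)-g(T_iX)=D(T_iX,X)$. For the points $X_k$, the difference is at least $\frac38\bar\tau_k^2$. Hence $\bar\tau_k\to0$ and $k\to\infty$, and the claim follows from Lemma 3.12(b) and (c).

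The claim applies in particular to every weakly convergent sequence with $T_iX-X\to0$. So $\hat F(T_i)=F(T_i)=M_i$, and $T_i$ is Bregman strongly nonexpansive. Thus Assumption 3.1 holds with $\Delta=\{0\}$.

Start Algorithm 1 at $x_0=(\mathbf 1,0)$ and $x_1=(\mathbf 1,1)$. Since $A_i=B_i=0$, we have $y_{k,i}=z_k$, and induction gives $x_k=(J\xi_k,\tau_k)$. By Lemma 3.12(d), $x_k\not\to0$. ∎

The following consequence is convenient in applications.

**Corollary 3.14.** *Let Assumptions 3.1 and 3.2 and* (C1) *hold. Suppose that, for each $j\in\mathcal N$, the steps can be partitioned into consecutive intervals $I_1,I_2,\dots$ such that $\alpha(I_n)/\beta_j(I_n)\to0$ and either $\sup_n|I_n|<\infty$ or $\alpha(I_n)\rho(I_n)\to0$. Then $x_k\to\operatorname{Proj}^g_\Delta(x_0)$.*

*Proof.* In both cases $\alpha(I_n)\to0$. In the second, this follows from $\beta_j(I_n)\le2\rho(I_n)$. Condition (C2) follows by summing over the $I_n$ contained in a given interval. For every $\varepsilon>0$, all late $I_n$ are $(j,\varepsilon,m)$-good for a fixed $m$, so (C3) holds. ∎

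Singletons give convergence whenever $\alpha_k/\beta_{k,j}\to0$ for each $j$, which contains [1, Theorem 3.8]. Intervals of bounded length cover cyclic and intermittent controls whose active weights are bounded away from zero, without any bounded regularity assumption.

## 4. Illustrations

We evaluate the criterion exactly for two families of schedules. In both, $\mathcal N=\{1,\dots,N\}$ and $\alpha_k=(k+1)^{-r}$ with $0<r\le1$. A schedule is called *convergent* if it satisfies Theorem 3.13(i).

**Example 4.1 (vanishing weights).** Let $\beta_{k,j}=k^{-r_j}/(N+1)$ for $j\ge1$, where $r_j\ge0$. For any inertial factors allowed by Assumption 3.2, the schedule is convergent if and only if $\max_jr_j<r$. Sufficiency follows from Corollary 3.14. If $r_j\ge r$, then $\beta_j(W_n)$ is bounded, so (C2) fails. Condition (1.2) covers only the case in which every $r_j=0$.

**Example 4.2 (the effect of inertia).** Let $N\ge2$. Activate one index at a time with weight $1$, visiting the indices cyclically in runs. A run beginning at step $k$ has length $\lceil k^d\rceil$, where $0\le d<1$. Then $\rho_k=1/\theta_{k+1}$. The exact conditions are listed in Table 1, where $0<\theta<1$ and $t\ge0$.

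TABLE 1. Convergence conditions in Example 4.2.

| Class of problems | Inertial factors | Necessary and sufficient condition |
|---|---|---|
| finite-dimensional | any in $[0,\theta]$ | $d<r$ |
| all | $\theta_k=\theta$ | $2d<r$ |
| all | $\theta_k=\theta k^{-t}$ | $d=0$ or $2d+t<r$ |
| all | $\theta_k=0$ | $d=0$ |

To verify the table, note that a run near step $k$ has $\alpha$-mass of order $k^{d-r}$. Hence (C2) holds exactly when $d<r$, which gives the first row. The case $d=0$ follows from Corollary 3.14.

Let $0<d<r$ and $\theta_k=\theta k^{-t}$. A full cycle $I$ near step $k$ has $\alpha(I)/\beta_j(I)\to0$, and $\alpha(I)\rho(I)$ is of order $k^{2d+t-r}$. So Corollary 3.14 applies if $2d+t<r$.

Suppose instead that $2d+t\ge r$, and take $k$ in the middle third of a run of an index other than $j$. Every interval $I\ni k$ with $\beta_j(I)>0$ contains an outer third of that run. For each fixed $m$ and large $k$, the product $\alpha(I)\rho(I')$ is therefore at least a positive constant independent of $m$. Such indices carry a fixed proportion of $\alpha(W_n)$, so (C3) fails. When $\theta_k=0$, we have $\rho_k=\infty$, and the same argument applies to every $d\in(0,r)$.

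**Discussion of Results.** With $\alpha_k=1/(k+1)$ and runs of length $\lceil k^{1/3}\rceil$, every constant inertial factor in $(0,1)$ gives strong convergence for all admissible problems. Without inertia, the same schedule solves every finite-dimensional problem but fails for one in $L_p\times\mathbb R$. The inertial step of [1] averages two consecutive iterates, and it supplies the damping that is lost when $\beta_{k,0}=0$.

## 5. Conclusion

Under Assumption 3.2, conditions (C1)–(C3) describe exactly the parameters for which the method of Abass and Adamu converges to the projection of the anchor on the whole class of problems in Assumption 3.1. For finite families in finite dimensions, (C3) can be omitted.

The necessity of (C3) is a statement about the whole class. As in [1], the mappings $T_j$ are not required to be continuous, and our counterexample uses this freedom. For smaller infinite-dimensional classes, such as nonexpansive mappings in a Hilbert space or problems with every $T_j$ equal to the identity, we do not claim that (C3) is necessary.
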